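# Hubs and the Exact Risk of Oracle Neighborhood Averaging for Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The connecting probability of two vertices can be estimated by averaging the edges between their sets of similar vertices. The version that is given the true similar vertices serves as a benchmark for iterative methods. We determine how accurate this oracle is. For Lipschitz graphons, its worst-case mean squared error has order $n^{-4/5}$, even with the best neighborhood size for each network, whereas $\log n/n$ is attainable with no oracle. If every vertex has its own best size, the error becomes $n^{-1}2^{\frac12\sqrt{\log_2 n}}$ up to powers of $\log n$. We obtain the corresponding rates for every Hölder exponent in $(0,1]$, and a measurable graphon on which no common size is consistent. The cause is a small group of vertices that appears in almost every similar set. A simple reweighting of the same sets gives error $n^{-1}$ for Lipschitz graphons and is consistent for all graphons.

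## 1 Introduction

A network records one binary observation for each pair of vertices. To estimate the probability behind that observation, one has to pool pairs that behave alike. In this paper, we ask how well pooling works when the similar vertices are known exactly.

For graphons with Hölder exponent $\alpha\le1$, Gao et al. (2015) show that the minimax mean squared error is $n^{-2\alpha/(\alpha+1)}+\log n/n$. Xu (2018) shows that singular value thresholding (USVT) attains $n^{-2\alpha/(2\alpha+1)}$. Zhang et al. (2017) propose neighborhood smoothing (NS), which averages over the similar vertices of one endpoint and attains $(\log n/n)^{1/2}$ for piecewise Lipschitz graphons.

Qin et al. (2021) average over the similar vertices of both endpoints and update these sets iteratively (ICE). Their theory and experiments compare ICE with an oracle that knows the true sets, for which they state the rate $(n^{-3}\log n)^{1/4}$. They also suggest studying a separate neighborhood size for each vertex. Guo et al. (2026) carry this benchmark over to multi-layer networks. The closest analysis is by Sadhukhan et al. (2024), who study two-sided averaging over balls of a fixed radius. They obtain an entrywise bound with exponent $4\alpha^2/(2\alpha^2+2\alpha+1)$, and state that the mean squared error has the better minimax exponent in a suitable regime.

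We show that the oracle is not rate-optimal, and we find its exact loss. With a common neighborhood size, the slower entrywise exponent is the true worst-case exponent of the mean squared error. In particular, the mean squared error bounds stated by Qin et al. (2021) and Sadhukhan et al. (2024) do not hold uniformly over their classes. Vertex-specific sizes give a polynomial improvement, but leave a factor $\exp(c\sqrt{\log n})$, whose constant $c$ we determine. Changing the weights removes the loss entirely.

Several of the ideas have precedents. Points that occur in many nearest-neighbor lists are called hubs (Radovanović et al., 2010). Stone (1977) bounds their influence in finite dimension, and nearest-neighbor classification can be inconsistent in infinite dimension (Cérou and Guyader, 2006, using examples of Preiss). Our setting differs because the distance is defined by the very rows being estimated, so one-sided averaging never has a bias larger than the neighborhood radius. We also use ball growing (Awerbuch, 1985) and the anchor-graph normalization of Liu et al. (2010).

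## 2 Framework

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Let $P_{ij}=f(\xi_i,\xi_j)$, where the graphon $f:[0,1]^2\to[0,1]$ is symmetric and measurable. Given $\boldsymbol\xi$, the adjacency matrix $\mathbf A$ is symmetric with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$.

The vertex distance is $d_{ij}=\|\mathbf P_{i\cdot}-\mathbf P_{j\cdot}\|_2^2/n$. For each $i$, order the other vertices by increasing $d_{ij}$, breaking ties by any rule that depends only on $\boldsymbol\xi$. Let $S_i(s)$ contain the first $s$ of them. For sizes $\mathbf s\in\{1,\dots,n-1\}^n$, the oracle estimate is

$$\widetilde{\mathbf P}=\mathbf W\mathbf A\mathbf W^\top,\qquad W_{ik}=s_i^{-1}\,\mathbb I\{k\in S_i(s_i)\}. \tag{1}$$

Its risk is $R(\mathbf s)=n^{-2}\,\mathbb E[\|\widetilde{\mathbf P}-\mathbf P\|_F^2\mid\boldsymbol\xi]$. We write $R(s)$ when all sizes equal $s$. That case is the oracle of Qin et al. (2021), and it is also the first ICE iterate started from the true $\mathbf P$.

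## 3 Methodology

### 3.1 Two-sided Averaging versus One-sided Averaging

Apart from the missing diagonal, the bias of (1) is

$$\mathbf W\mathbf P\mathbf W^\top-\mathbf P=(\mathbf W\mathbf P-\mathbf P)+\mathbf W(\mathbf W\mathbf P-\mathbf P)^\top .$$

The first term is the one-sided bias. In the second, $\mathbf W$ can amplify it if some columns of $\mathbf W$ have large sums.

Informally, suppose most rows of $\mathbf P$ deviate from a common center in nearly orthogonal directions, at squared distance $\eta^2$. They are at squared distance $2\eta^2$ from one another, so they all choose a small group at the center as their similar vertices. Let this hub contain a fraction $w$ of the vertices, and raise its internal connecting probability by $b$. The squared distances change by only about $b^2w$, but almost every estimate rises by $b$. The squared bias can therefore be $\eta^2/w$.

### 3.2 Vertex-specific Neighborhood Sizes

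A vertex can escape a hub by enlarging its neighborhood, but it may then meet a larger hub. Algorithm 1 enlarges each neighborhood until its growth slows. Write

$$\mathcal B(i,\rho)=\{j:d_{ij}\le\rho\},\qquad r(s)=\max_i\max_{j\in S_i(s)}d_{ij}.$$

> **Algorithm 1** Vertex-specific sizes
>
> **Input:** the distances; a base size $s$; an integer $K\ge1$ with $2^{K(K+1)/2}\ge n/s$.
>
> 1. Set $\rho_l=(2+2/K)^l\,r(s)$ for $0\le l\le K$.
> 2. For each $i$, let $l(i)$ be the first $l\in\{0,\dots,K-1\}$ with $|\mathcal B(i,\rho_{l+1})|\le2^{K-l}|\mathcal B(i,\rho_l)|$.
> 3. **Return** (1) with $s_i=|\mathcal B(i,\rho_{l(i)})|-1$.

The level $l(i)$ exists, since otherwise $|\mathcal B(i,\rho_K)|>2^{K(K+1)/2}s\ge n$.

### 3.3 Balanced Weights

Algorithm 2 keeps the sets and changes the weights. From vertex $i$ it moves to a similar vertex $k$, and then to a uniformly chosen vertex that lists $k$.

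> **Algorithm 2** Balanced averaging
>
> **Input:** sets $S_1,\dots,S_n$ of size $s$.
>
> 1. Set $W_{ik}=\mathbb I\{k\in S_i\}/s$ and $c_k=\sum_iW_{ik}$.
> 2. Set $Q_{ij}=\sum_{k:c_k>0}W_{ik}W_{jk}/c_k$.
> 3. **Return** $\mathbf Q\mathbf A\mathbf Q$.

## 4 Theoretical Properties

**Assumption 1** *For fixed $\alpha\in(0,1]$ and $L>0$, we have $|f(x,y)-f(x',y)|\le L|x-x'|^\alpha$ for all $x,x',y$.*

Let $\mathcal F_\alpha$ be the class of such graphons. The positive constants $c,C$ and those in $\asymp$ depend only on $\alpha$ and $L$, and $n$ is sufficiently large. All proofs are in the appendix.

**Theorem 1** *Let $\kappa=4\alpha^2/(2\alpha+1)$. Uniformly over $1\le s\le n-1$,*

$$\sup_{f\in\mathcal F_\alpha}\mathbb E\,R(s)\asymp s^{-2}+(s/n)^{\kappa}.$$

*Moreover,*

$$\sup_{f\in\mathcal F_\alpha}\mathbb E\min_sR(s)\asymp n^{-4\alpha^2/(2\alpha^2+2\alpha+1)}.$$

The best-tuned oracle is thus polynomially slower than the minimax rate for every $\alpha$. For $\alpha<1/\sqrt2$, it is also polynomially slower than USVT. At the neighborhood size used by Qin et al. (2021), we have the following.

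**Corollary 1** *Let $s=\lceil(n\log n)^{1/2}\rceil$.*

*(i) There are $f_n\in\mathcal F_1$ for which, with probability tending to one,*
$$n^{-2}\|\widetilde{\mathbf P}-\mathbf P\|_F^2\ge c(\log n/n)^{2/3}.$$

*(ii) Let $\omega_n\to\infty$ and $\omega_ns/n\to0$. There are piecewise $L$-Lipschitz graphons, with two pieces of length at least $\omega_ns/n$, for which the same holds with lower bound $c\,\omega_n^{-1}(\log n/n)^{1/2}$.*

Part (i) contradicts the rate in Theorem 1 of Qin et al. (2021). Part (ii) shows that, under their assumptions, the oracle has essentially the worst-case rate that NS attains from the data.

We next let each vertex have its own size, chosen with full knowledge of $\mathbf P$.

**Theorem 2** *Let*
$$\psi_n=n^{-2\alpha/(\alpha+1)}\;2^{\sqrt{2\log_2n}\,/(\alpha+1)^{3/2}}.$$
*Then*
$$(\log n)^{-C}\,\psi_n\le\sup_{f\in\mathcal F_\alpha}\mathbb E\min_{\mathbf s}R(\mathbf s)\le C(\log n)^{1/2}\,\psi_n,$$
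*and Algorithm 1 attains the upper bound.*

Vertex-specific sizes recover the minimax exponent. However, every choice of sizes misses the minimax rate by more than any power of $\log n$. Without smoothness, a common size can fail altogether.

**Theorem 3** *There is a measurable graphon, not depending on $n$, for which $\liminf_n\mathbb E\min_sR(s)>0$.*

These losses come from the weights, since the same sets suffice for accurate estimation.

**Theorem 4** *Let $f$ be any graphon, and let the sets in Algorithm 2 depend only on $\boldsymbol\xi$. With $\bar d=(ns)^{-1}\sum_i\sum_{k\in S_i}d_{ik}$,*

$$n^{-2}\,\mathbb E[\|\mathbf Q\mathbf A\mathbf Q-\mathbf P\|_F^2\mid\boldsymbol\xi]\le8\bar d+3s^{-2}.$$

*Take $S_i=S_i(s)$. For every graphon, the expected risk tends to zero if $s\to\infty$ and $s/n\to0$. On $\mathcal F_\alpha$, it is at most $Cn^{-2\alpha/(\alpha+1)}$ when $s=\lceil n^{\alpha/(\alpha+1)}\rceil$.*

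## 5 Networks with Hubs

We now describe the graphons behind the lower bounds. Below, $\|\cdot\|$ is the $L^2[0,1]$ norm, and $|X|$ is the Lebesgue measure of $X\subset[0,1]$.

### 5.1 A Common Template

Let $\varphi(t)=\cos(\pi t/2)\,\mathbb I\{|t|\le1\}$. For a positive integer $N$, define

$$U_N(x,y)=\sqrt8\;\mathbb I\{y\ge3/4\}\sum_{m=0}^N\varphi(Nx-m)\sin\big(8\pi(N+m)y\big).$$

Then $|U_N|\le4$, and $U_N$ is $CN$-Lipschitz in each variable. By orthogonality of the sines, $u_N(x)=U_N(x,\cdot)$ has these properties:

- It has norm one and integral zero, and $\|u_N(x)-u_N(x')\|\le2N|x-x'|$.
- $u_N(x)\perp u_N(x')$ if $|x-x'|\ge2/N$.
- $u_N(x)\perp u_{N'}(x')$ if $N'>2N$.

A hub of level $l$ is specified by a finite set $Z_l\subset[0,1/2]$ and a width $w_l\le1/100$. With $[t]_0^1$ denoting truncation to $[0,1]$, put

$$g_l(x)=\big[\operatorname{dist}(x,Z_l)/w_l-1\big]_0^1,\qquad h_l(x)=\big[3-\operatorname{dist}(x,Z_l)/w_l\big]_0^1 .$$

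Thus $g_l=0$ within distance $w_l$ of $Z_l$, and $h_l=0$ at distance $3w_l$ or more. Also, $h_l(x)<1$ implies $g_l(x)=1$.

Let $H(x,y)=\sup_lh_l(x)h_l(y)$ and $\lambda(x)=[12x-8]_0^1$. Our graphons have the form

$$f(x,y)=\tfrac14+\gamma\big[\lambda(x)+\lambda(y)+b\{G(x,y)+G(y,x)+H(x,y)\}\big], \tag{2}$$

where $0<\gamma\le1/8$ and $0<b\le1/100$. The function $G$ satisfies $|G|\le16$, and each $v(x)=G(x,\cdot)$ vanishes on $[0,3/4)$ and has integral zero. Since $\lambda(y)+bG(x,y)\ge0$,

$$\tfrac14+\gamma bH\le f\le\tfrac34. \tag{3}$$

To check Assumption 1, we use the following fact. A function bounded by $m$ with Lipschitz constant $m/t$ has Hölder constant at most $2mt^{-\alpha}$.

### 5.2 Two Hubs

Let $N\ge N_0$ be an integer, where $N_0$ is a large constant. Set

$$w_1=N^{-2\alpha/(2\alpha+1)},\quad w_2=1/100,\quad Z_1=\{0\},\quad Z_2=\{1/2\},$$

and $b=w_1^\alpha$, $a^2=12w_1$, $M=\lceil16/w_1\rceil$. Then $N>2M$. Define

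$$G(x,y)=a\,g_1(x)\,U_N(x,y)+g_2(x)\,U_M(\max\{x,1/4\},y). \tag{4}$$

The quantities $baN^\alpha$, $bM^\alpha$ and $bw_1^{-\alpha}$ are bounded, so $f\in\mathcal F_\alpha$ for a small constant $\gamma$. Note that $b^2=N^{-\kappa}$. The first hub will bias small neighborhoods, and the second will bias all larger ones.

### 5.3 A Hierarchy of Hubs

Let $K\in\mathbb N\cup\{\infty\}$. Let $\epsilon\le1/100$ be the reciprocal of an integer, and put $\theta=1/2+2\epsilon$. Starting from $w_0=1$, define for $1\le l\le K$

$$t_l=\epsilon w_{l-1},\quad w_l=\epsilon^22^{-l}t_l,\quad Z_l=t_l\mathbb Z\cap[0,1/2],\quad T_l=\theta^{l-1},\quad a_l^2=T_l-T_{l+1}.$$

Let $N_l=2/w_l$ for $l<K$. If $K$ is finite, set $T_{K+1}=0$ and let $N_K\ge32/w_K$ be an integer. With $\chi_l=\min_{j\le l}g_j$, define

$$G(x,y)=\sum_{l=1}^Ka_l\,\chi_l(x)\,U_{N_l}(x,y). \tag{5}$$

Here $\sum_la_l\le(1-\sqrt\theta)^{-1}\le4$, so $|G|\le16$. For finite $K$, the Hölder constant of $f$ is at most

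$$C\gamma\,(1+bw_K^{-\alpha}+ba_KN_K^\alpha). \tag{6}$$

Because $\theta>1/2$, a growing neighborhood reaches the next hub before it reaches the vertices that would dilute the current one.

## 6 Conclusions

Two-sided averaging over the true similar vertices is suboptimal, because a few vertices can receive most of the weight. Vertex-specific sizes reduce the loss from polynomial to $\exp(c\sqrt{\log n})$, and balanced weights remove it.

Our results are worst-case and asymptotic, and the lower bound in Theorem 2 becomes visible only for extremely large $n$. The sets and sizes may depend on $\mathbf P$, but not on the noise in $\mathbf A$. We make no claim about later ICE iterates, whose analysis would have to control that dependence.

## Appendix

### A Preliminary Lemmas

For a row-stochastic $\mathbf W$ depending only on $\boldsymbol\xi$, put

$$B=\|\mathbf W\mathbf P\mathbf W^\top-\mathbf P\|_F/n,\qquad\nu=\|\mathbf W\|_F^2/n.$$

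Let $R$ be the risk of $\widetilde{\mathbf P}=\mathbf W\mathbf A\mathbf W^\top$. For the weights (1), $\nu=n^{-1}\sum_is_i^{-1}$.

**Lemma 1** *We have $n^{-2}\mathbb E[\|\widetilde{\mathbf P}-\mathbf W\mathbf P\mathbf W^\top\|_F^2\mid\boldsymbol\xi]\le\frac32\nu^2$, and hence $R\le2B^2+3\nu^2$. For the weights (1) and $1/4\le f\le3/4$, we also have $R\ge\max(B,\nu)^2/36$.*

*Proof.* For $k<m$, the coefficient of $A_{km}$ in $\widetilde P_{ij}$ is $W_{ik}W_{jm}+W_{im}W_{jk}$. So the variance is at most $\frac12\|\mathbf W_{i\cdot}\|_2^2\|\mathbf W_{j\cdot}\|_2^2$. The zero diagonal shifts the mean by $\sum_kW_{ik}W_{jk}P_{kk}\le\|\mathbf W_{i\cdot}\|_2\|\mathbf W_{j\cdot}\|_2$. Summing over $i,j$ gives the upper bounds.

For (1), the variance is at least $\frac3{16}(s_is_j-|S_i\cap S_j|)/(s_is_j)^2$. This is at least $3/(32s_is_j)$ unless $S_i=S_j$ is a singleton. In that case $\widetilde P_{ij}=0$, and the squared error is at least $1/16$. Hence $R\ge\nu^2/16$, and $B\le\sqrt R+\sqrt{3/2}\,\nu\le6\sqrt R$. ∎

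**Lemma 2** *With probability at least $1-n^{-2}$, every interval $I\subset[0,1]$ of length at least $C\log n/n$ contains at least $n|I|/4$ of the $\xi_i$. On this event, $r(s)\le C\{(s+\log n)/n\}^{2\alpha}$ for $f\in\mathcal F_\alpha$.*

*Proof.* Divide $[0,1]$ into $m=\lfloor n/(24\log n)\rfloor$ equal bins. By the Chernoff bound, each contains at least $n/(2m)$ points, except with probability $n^{-3}$. An interval of length at least $4/m$ contains at least $m|I|/2$ bins. For the second claim, use an interval containing $\xi_i$ of length $\min\{1,C(s+\log n)/n\}$. ∎

All risks are at most one, so the exceptional event is negligible in the upper bounds.

### B Upper Bounds

**Proof of the upper bounds in Theorem 1.** We pass from the $L^2$ norm to the supremum norm, as in the entrywise bound of Sadhukhan et al. (2024).

Let $j\in S_i(s)$, $g=f(\xi_i,\cdot)-f(\xi_j,\cdot)$ and $m=\|g\|_\infty\le L$. Then $|g|\ge m/2$ on an interval of length $(m/4L)^{1/\alpha}$. On the event of Lemma 2, either this length is below $C\log n/n$, or

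$$r(s)\ge d_{ij}\ge m^2(m/4L)^{1/\alpha}/16.$$

In both cases, $m^2\le C\{(s+\log n)/n\}^\kappa$. Changing one endpoint at a time, the same bound holds for $(P_{i'j'}-P_{ij})^2$ whenever $i'\in S_i(s)$ and $j'\in S_j(s)$. It therefore holds for $B^2$.

For $s\le\log n$, this bound is at most $Cs^{-2}$. Lemma 1 gives the first upper bound, and $s=\lceil n^{\kappa/(2+\kappa)}\rceil$ gives the second. ∎

**Proof of the upper bound in Theorem 2.** We first show that, for every $\mathbf P$, Algorithm 1 satisfies

$$B^2\le20e\,K2^K\,r(s). \tag{7}$$

Let $\mathbf W_l$ and $\mathbf J_l$ consist of the rows of $\mathbf W$ and of the identity matrix for which $l(i)=l$. Let $n_l$ be the number of these rows.

Fix $l$ and $k$. On $I=\{i:l(i)=l,\ k\in S_i(s_i)\}$, join two vertices when their distance is at most $\rho_{l+1}$. An independent set $I'$ of size $m\ge2$ satisfies the classical simplex bound

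$$m(m-1)\rho_{l+1}<\sum_{i,j\in I'}d_{ij}\le2m\sum_{i\in I'}d_{ik}\le2m^2\rho_l,$$

which forces $m\le K$.

The Caro–Wei inequality states that every graph has an independent set of size at least $\sum_i(1+\deg i)^{-1}$. Here $1+\deg i\le|\mathcal B(i,\rho_{l+1})|\le2^{K-l+1}s_i$. Hence the column sum $\sum_{i\in I}s_i^{-1}$ of $\mathbf W_l$ is at most $K2^{K-l+1}$. The row sums equal one, so

$$\|\mathbf W_l\|_{\rm op}^2\le K2^{K-l+1}.$$

By convexity, $\|(\mathbf W_l-\mathbf J_l)\mathbf P\|_F^2\le nn_l\rho_l\le e2^lnn_l\,r(s)$. For $l\ge l'$, the $(l,l')$ block of the bias is

$$\mathbf W_l\big[(\mathbf W_{l'}-\mathbf J_{l'})\mathbf P\big]^\top+(\mathbf W_l-\mathbf J_l)\mathbf P\mathbf J_{l'}^\top .$$

The squared norms of the first terms sum to at most

$$\sum_{l'}\sum_{l\ge l'}2eK2^{K}2^{l'-l}nn_{l'}\,r(s)\le4eK2^Kn^2r(s).$$

Those of the second terms sum to at most $e2^Kn^2r(s)$. The bias is symmetric, so (7) follows.

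Now put $K_0=\{2\log_2n/(\alpha+1)\}^{1/2}$, so that $\psi_n=(n^{-2\alpha}2^{K_0})^{1/(\alpha+1)}$. Take $s=\lceil\psi_n^{-1/2}\rceil$ and $K=\lceil K_0\rceil$. This is admissible because $\log_2(n/s)\le K_0^2/2+K_0/2$. We have $2^K(s/n)^{2\alpha}\asymp s^{-2}\asymp\psi_n$ and $s_i\ge s$. Lemmas 1 and 2 give the bound $CK\psi_n$. ∎

**Proof of Theorem 4.** The matrix $\mathbf Q$ is symmetric, stochastic and positive semidefinite, so its eigenvalues lie in $[0,1]$. Hence

$$\|\mathbf Q\|_F^2\le\operatorname{tr}\mathbf Q=\sum_{k:c_k>0}\sum_iW_{ik}^2/c_k\le n/s.$$

Let $\mathbf m_k=\sum_iW_{ik}\mathbf P_{i\cdot}/c_k$. Row $i$ of $\mathbf Q\mathbf P$ is $\sum_kW_{ik}\mathbf m_k$. By convexity, and because a weighted mean minimizes the weighted sum of squares,

$$\|\mathbf Q\mathbf P-\mathbf P\|_F^2\le\sum_{i,k}W_{ik}\|\mathbf P_{i\cdot}-\mathbf m_k\|_2^2\le\sum_{i,k}W_{ik}\|\mathbf P_{i\cdot}-\mathbf P_{k\cdot}\|_2^2=n^2\bar d.$$

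Since $\|\mathbf Q\|_{\rm op}\le1$, the identity in Section 3.1 gives $B^2\le4\bar d$. Lemma 1 proves the inequality, and Lemma 2 gives the rate.

For consistency we follow Cover and Hart (1967). Fix $\eta>0$ and partition $L^2[0,1]$ into countably many Borel cells of squared diameter at most $\eta$. The cell containing $f(\xi_1,\cdot)$ almost surely has positive probability. Since $s/n\to0$, it contains $s$ other functions $f(\xi_j,\cdot)$ with probability tending to one. By Hoeffding's inequality, all $d_{1j}$ are within $\eta$ of $\|f(\xi_1,\cdot)-f(\xi_j,\cdot)\|^2$ with probability tending to one. Exchangeability gives $\limsup\mathbb E\bar d\le2\eta$. ∎

### C Capture by a Hub

Let $f$ have the form (2). This section uses only that each $h_l$ takes values in $[0,1]$ and vanishes on $[2/3,1]$.

Call $x$ *plain* if $x\le2/3$ and $h_l(x)=0$ for all $l$. Then $f=1/4$ on pairs of plain points. For plain $x$ and any $x'$, let

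$$\delta(y)=\frac{f(x',y)-f(x,y)}{\gamma b}=\frac{\lambda(x')}b+G(x',y)-G(x,y)+G(y,x')+H(x',y),$$

and put $D(x,x')=\|\delta\|^2$. We claim that

$$D(x,x')\ge\|v(x)-v(x')\|^2\quad\text{for all }x', \tag{8}$$

$$D(x,x')=\|v(x)-v(x')\|^2+\|H(x',\cdot)\|^2\quad\text{for }x'\le2/3. \tag{9}$$

In (9), the two nonzero parts of $\delta$ have disjoint supports. For (8) with $x'<3/4$, the restriction of $\delta$ to $[3/4,1]$ is a constant plus $v(x')-v(x)$, and these are orthogonal. For $x'\ge3/4$, we have $\delta\ge100-48>|v(x)-v(x')|$ pointwise.

Let $0<\epsilon\le1$, $0<T\le2$ and $0<q\le w/8$. A set $X$ of plain points is *captured at level $l$ with parameters $(\epsilon,T,w,q)$* if every $x\in X$ satisfies

- (a) $|\{x':D(x,x')\le T\}|\ge w$;
- (b) $|\{x':D(x,x')\le(1+\epsilon)T,\ h_l(x')<1\}|\le q$.

Let $p_{il}(s)$ be the fraction of $j\in S_i(s)$ with $h_l(\xi_j)=1$.

**Lemma 3** *There is an event $\mathcal E$ of probability at least $1-n^{-2}$ with the following property. Suppose $X$ is captured as above and $\epsilon^2T\ge C\log n/n$. For each $i$ there is an event $\mathcal A_i$ of probability at most $2e^{-nq/3}$ such that, on $\mathcal E\setminus\mathcal A_i$,*

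$$\xi_i\in X,\ s\ge4nq\quad\Longrightarrow\quad p_{il}(s)\ge\min\{1/2,\ nw/(4s)\}.$$

*Proof.* The function $\delta$ is within $49$ of a constant, so $\|\delta\|_\infty^2\le C(D+1)$. For plain $\xi_i$, write $D=D(\xi_i,\xi_j)$ and $\widehat D=d_{ij}/(\gamma b)^2=n^{-1}\sum_k\delta(\xi_k)^2$.

Apply Bernstein's inequality conditionally on $\xi_i,\xi_j$, and bound the terms $k=i,j$ separately. A union bound gives an event $\mathcal E$ on which, for all such pairs,

$$|\widehat D-D|\le C\sqrt{D(D+1)\log n/n}+C(D+1)\log n/n.$$

By the assumption on $\epsilon^2T$, the right side is at most $(\epsilon/4)\max(D,T)$. So in the ordering for $i$, every vertex with $D\le T$ strictly precedes every vertex with $D>(1+\epsilon)T$.

Let $\mathcal A_i$ be the event that $\xi_i\in X$ and either fewer than $nw/2$ other vertices fall in set (a), or more than $2nq$ fall in set (b). Chernoff bounds give $\mathbb P(\mathcal A_i)\le e^{-nw/24}+e^{-nq/3}\le2e^{-nq/3}$.

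On $\mathcal E\setminus\mathcal A_i$, the first $m=\min\{s,\lceil nw/2\rceil\}$ vertices all have $D\le(1+\epsilon)T$. At most $2nq\le m/2$ of them have $h_l<1$. ∎

Capture produces bias as follows. Suppose that $m$ vertices have plain positions and $p_{il}(s_i)\ge p$ for one common level $l$. By (3), each pair of them has $(\mathbf W\mathbf P\mathbf W^\top)_{ij}-P_{ij}\ge\gamma bp^2$. Therefore

$$B\ge\gamma bp^2m/n. \tag{10}$$

### D Lower Bounds for a Common Size

**Lemma 4** *For (4), the set $X_1=[0.1,0.2]$ is captured at level 1 with parameters $(\frac12,15w_1,w_1,4/N)$. The set $X_2=[0.3,0.4]$ is captured at level 2 with parameters $(\frac12,\frac54,\frac1{50},4/M)$.*

*Proof.* Let $x\in X_1$. For $x'\in[0,w_1]$, the first term of (4) vanishes and the second equals its value at $x$. By (9), $D\le a^2+3w_1=15w_1$. If $h_1(x')<1$ and $|x-x'|\ge2/N$, then (8) gives $D\ge2a^2=24w_1>\frac32\cdot15w_1$.

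Let $x\in X_2$. For $|x'-1/2|\le w_2$, (9) gives $D\le4a^2+1+6w_2\le5/4$. Suppose $h_2(x')<1$ and $|x-x'|\ge2/M$. Then also $|x-\max\{x',1/4\}|\ge2/M$, because $M\ge40$. Hence $D\ge2>\frac32\cdot\frac54$. ∎

**Proof of the lower bounds in Theorem 1.** Put $s_\circ=n^{\kappa/(2+\kappa)}$. For $\sigma\in[s_\circ,n]$, use (4) with $N=\max\{N_0,\lceil16n/\sigma\rceil\}$. At both levels, $nq$ and $nT$ are at least $cs_\circ$. So with probability tending to one, Lemma 3 applies to all vertices, and each $X_l$ contains at least $n/20$ of the $\xi_i$.

If $\sigma\le s\le nw_1$, the vertices in $X_1$ have $p_{i1}(s)\ge1/4$. If $s\ge nw_1$, then $s\ge16n/M$, and the vertices in $X_2$ have $p_{i2}(s)\ge1/200$. By (10),

$$B^2\ge cb^2\ge c(\sigma/n)^\kappa\quad\text{simultaneously for all }s\ge\sigma. \tag{11}$$

Lemma 1 gives $R(s)\ge\max(B^2,s^{-2})/36$. For $s<s_\circ$, the term $s^{-2}$ dominates $(s/n)^\kappa$. For $s\ge s_\circ$, taking $\sigma=s$ proves the first lower bound. Taking $\sigma=s_\circ$ gives $\min_sR(s)\ge cs_\circ^{-2}$, which is the second. ∎

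**Proof of Corollary 1.** By Lemma 1 and Markov's inequality, $\|\widetilde{\mathbf P}-\mathbf P\|_F/n\ge B-O_{\mathbb P}(1/s)$. Part (i) follows from (11) with $\kappa=4/3$.

For (ii), take $N=\lceil16n/s\rceil$, $w_1=\omega_ns/n$, $a^2=12w_1$ and $b=1/(N\sqrt{w_1})$. Keep only the first hub and the first term of (4), and replace $h_1$ by the indicator of $[0,3w_1)$. Since $baN=\sqrt{12}$, the graphon is $L$-Lipschitz on each product of the pieces $[0,3w_1)$ and $[3w_1,1]$ for small $\gamma$. The proof of Lemma 4 for $X_1$ is unchanged. Lemma 3 and (10) give $B^2\ge cb^2\ge cs/(n\omega_n)$ with probability tending to one, and this is of larger order than $s^{-2}$. ∎

**Remark 1 (ties).** Qin et al. (2021) exclude vertices at distance zero and do not break ties. Theorems 1 and 2 and Corollary 1 also have examples in which neither issue arises. Construct $f$ with constant $L/2$ and add $\tau(x+y)$. Each $d_{ij}$ is then a quadratic in $\tau$ with leading coefficient $(\xi_i-\xi_j)^2$. So for almost every $\tau$, the distances from each vertex are almost surely positive and distinct. As $\tau\downarrow0$ with $n$ fixed, the new ordering is an admissible ordering for $f$ with probability tending to one, and $B$ changes by at most $2\tau$.

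**Remark 2 (fixed radius).** For (4), let $\eta^2=18\gamma^2b^2w_1\asymp N^{-2\alpha}$. By Lemma 4, for $x\in X_1$ the ball $\{x':\|f(x,\cdot)-f(x',\cdot)\|\le\eta\}$ has at least $7/8$ of its measure in $\{h_1=1\}$. The same is true for slightly larger or smaller radii. Averaging $f$ over two such balls therefore has squared error at least $cb^2\asymp\eta^{4\alpha/(2\alpha+1)}$. By the law of large numbers, this applies to the estimator of Sadhukhan et al. (2024) with noiseless, fully observed data, $N$ fixed and $n\to\infty$. Thus the bias term $C\eta^2$ in their Theorem 1 cannot hold with $C$ uniform over the Hölder class. Their entrywise bias bound has the correct order.

### E Lower Bounds from the Hierarchy

For (5), let

$$X=\{x\in[0,1/2]:\operatorname{dist}(x,Z_j)\ge4w_j\text{ for all }j\}.$$

Its points are plain. Since $Z_j$ has at most $1/t_j$ elements, $|X|\ge1/2-\sum_j8w_j/t_j\ge2/5$. Put $q_l=34w_{l+1}/\epsilon=17\epsilon^22^{-l}w_l$ for $l<K$, and $q_K=4/N_K$. In all cases $q_l\le w_l/8$.

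**Lemma 5** *The set $X$ is captured at every level $l$, with parameters $(\epsilon,(1+\epsilon)T_l,w_l,q_l)$.*

*Proof.* For $x\in X$, orthogonality between levels gives

$$\|v(x)-v(x')\|^2=\sum_ja_j^2\,\|u_{N_j}(x)-\chi_j(x')u_{N_j}(x')\|^2 .$$

The $j$-th term equals $a_j^2\{1+\chi_j(x')^2\}$ when $|x-x'|\ge2/N_j$, and in particular when $|x-x'|\ge w_j$.

*Condition (a).* Let $z$ be the largest point of $Z_l$ below $x$, and let $x'\in[z,z+w_l]$. Then $|x-x'|\le t_l$. Hence $h_j(x')=0$ and $\chi_j(x')=1$ for $j<l$, while $\chi_j(x')=0$ for $j\ge l$. The levels $j\ge l$ contribute exactly $T_l$.

For $j<l$, we have $a_j^2\le2^{l-j}T_l$ and $w_{l-1}/w_j\le2^{-(l-1-j)}$. These levels contribute at most

$$\sum_{j<l}a_j^2(2N_jt_l)^2=16\epsilon^2\sum_{j<l}a_j^2(w_{l-1}/w_j)^2\le64\epsilon^2T_l .$$

Also, $\|H(x',\cdot)\|^2\le\sum_{j\ge l}6w_j/t_j\le12\epsilon^22^{-l}\le6\epsilon^2T_l$. By (9), $D\le(1+70\epsilon^2)T_l\le(1+\epsilon)T_l$.

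*Condition (b).* Suppose $D(x,x')\le(1+\epsilon)^2T_l$ and $h_l(x')<1$. We use (8) together with

$$(1+\epsilon)^2<\min\{1/\theta,\ 2-\theta,\ 2\theta\}.$$

If $l\ge2$, then $|x-x'|<w_{l-1}$, since otherwise $D\ge T_{l-1}=T_l/\theta$. By the definition of $X$, it follows that $g_j(x')=1$ for $j<l$. Since also $g_l(x')=1$, we have $\chi_l(x')=1$.

If $l=K$, then $|x-x'|<2/N_K$, since otherwise $D\ge2T_K$. Such $x'$ have measure at most $q_K$.

If $l<K$, then $|x-x'|<w_l$, since otherwise $D\ge2a_l^2+T_{l+1}=(2-\theta)T_l$. Furthermore, either $|x-x'|<w_{l+1}$ or $g_j(x')<1$ for some $j>l$, since otherwise $D\ge2T_{l+1}=2\theta T_l$.

For $j>l$, the set $\{g_j<1\}$ consists of intervals of length at most $4w_j$. At most $4w_l/t_j$ of them meet $(x-w_l,x+w_l)$. The measure of the possible $x'$ is therefore at most

$$2w_{l+1}+\sum_{j>l}16\epsilon^22^{-j}w_l\le q_l.\qquad∎$$

For $s\ge4nq_K$, or for any $s\ge1$ if $K=\infty$, let $\ell(s)$ be the first level $l$ with $s\ge4nq_l$. If $l=\ell(s)\ge2$, then $s<4nq_{l-1}=136nw_l/\epsilon$. If $\ell(s)=1$, we use $s\le n$ and $w_1=\epsilon^3/2$. In both cases,

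$$nw_{\ell(s)}/(4s)\ge p:=\epsilon^3/8. \tag{12}$$

**Proof of the lower bound in Theorem 2.** Recall that $n^{1/(\alpha+1)}=2^{K_0^2/2}$. Choose

$$\epsilon=1/\lceil K_0\rceil,\quad K=\lfloor K_0-C_1\log K_0\rfloor,\quad N_K=\lceil(n^22^K)^{1/(2\alpha+2)}\rceil,\quad b=N_K/n.$$

We have $\log_2(1/w_K)=K(K+1)/2+3K\log_2(1/\epsilon)$ and $K^2\le K_0^2-C_1K_0\log K_0$. For a sufficiently large constant $C_1$, it follows that

$$w_K\ge32\cdot2^{K/\alpha}\,n^{-1/(\alpha+1)}.$$

This implies $N_K\ge32/w_K$ and $b\le w_K^\alpha$. Since $K\le1/\epsilon$, we have $a_K^2\le e^42^{1-K}$, and so $ba_KN_K^\alpha\le C$. By (6), $f\in\mathcal F_\alpha$ for a small constant $\gamma$. Moreover, $b^2\ge\psi_n(\log n)^{-C}$.

At every level, $\epsilon^2T_l\ge n^{-o(1)}$ and $nq_l\ge nq_K\ge n^c$. So with probability tending to one, Lemma 3 applies to all vertices and levels, and at least $n/5$ of the $\xi_i$ lie in $X$. On this event, consider any $\mathbf s$.

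If at least half of these vertices have $s_i<4nq_K=16/b$, then $\nu\ge b/160$. Otherwise, at least $n/(10K)$ of them have $s_i\ge4nq_K$ and share one value of $\ell(s_i)$. Then (10) and (12) give $B\ge\gamma bp^2/(10K)$.

In either case, Lemma 1 yields

$$R(\mathbf s)\ge cb^2\epsilon^{12}/K^2\ge\psi_n(\log n)^{-C}.\qquad∎$$

**Proof of Theorem 3.** Use (5) with $K=\infty$, $\epsilon=b=1/100$ and $\gamma=1/8$.

For each $s$, apply Lemma 3 at level $l=\ell(s)$, with $q_l$ replaced by $q=\min\{s/(4n),w_l/8\}\ge q_l$. The lemma applies because $\ell(s)\le\ell(1)=O(\sqrt{\log n})$, which gives $T_l\ge n^{-o(1)}$. By (12), $nq\ge ps/2$. So the exceptional event for the pair $(i,s)$ has probability at most $2e^{-ps/6}$.

Choose a constant $s_0$ with $\sum_{s\ge s_0}2e^{-ps/6}\le1/5$. Let $m$ count the vertices with $\xi_i\in X$ for which no exceptional event with $s\ge s_0$ occurs. Then $\mathbb Em\ge n/5$.

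On $\mathcal E$, (10) gives $B\ge\gamma bp^2m/n$ for all $s\ge s_0$. For $s<s_0$, we have $\nu\ge1/s_0$. By Lemma 1, $\min_sR(s)\ge c(m/n)^2$ on $\mathcal E$. Jensen's inequality gives

$$\mathbb E\min_sR(s)\ge c\,(1/25-n^{-2}).\qquad∎$$
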